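\documentclass[11pt]{article}
\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\T}{^{\top}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\W}{\mathcal W}

\title{Optimal Diagonal Standardization for High-Dimensional Two-Sample Tests of Dense Alternatives under Arbitrary Dependence}
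\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scale-invariant two-sample location tests usually divide each of the $p$ coordinates by its marginal scale. We ask which standardization is right when the correlation is arbitrary and the alternative is dense, in the sense that the standardized shift is measured in $\ell_q$ for a fixed $0<q<2$. For normal samples with known covariances, we find the minimax detection boundary, up to constants, for every correlation matrix. A diagonal quadratic test attains it, with weights that solve a convex program. The usual weights can need of order $p^{(2-q)/4}$ times as many observations. We then learn the weights from signs of pairwise differences. For two samples of size of order $n$ and $\log p\le cn$, the resulting scale-invariant test controls its level in finite samples under elliptical symmetry with unequal scatter matrices. Under a tightness condition on the radial variables, and without moments, its squared detection boundary exceeds the known-covariance normal one by a factor of order at most $(1+p/n^2)^{(2-q)/4}$. When $p/n^2$ is large, every test pays this factor at some covariance matrix, up to $\log^3(p/n^2)$, even for normal data. Thus, when $\log p=o(n)$, adaptation to arbitrary unknown dependence at constant cost is possible if and only if $p=O(n^2)$.
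\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62H15; secondary 62C20, 62G35.

\section{Introduction}

When two populations are compared on more variables than there are observations, Hotelling's statistic cannot be computed, and some other weighting of the coordinates has to replace the inverse covariance matrix. \citet{BS} and \citet{CQ} used the identity matrix. \citet{SD} used the inverse marginal variances, which makes the test independent of the units of measurement. \citet{FZW} carried this diagonal standardization over to spatial signs, in order to accommodate heavy tails. All these tests are aimed at dense alternatives, under which many coordinates move a little.

Later work has removed the weak-dependence conditions of these papers. \citet{WX} calibrated the Chen--Qin statistic under arbitrary covariances. \citet{FW}, the starting point of the present paper, treated scale-invariant spatial signs under elliptical symmetry. They observed that the usual fixed-point standardizer misses the diagonal of the shape matrix when the correlation is strong, and they recovered that diagonal by pairwise-difference quantiles. Their theory concerns the null distribution, and in their benchmark models it needs $p=o\{n^2/\log^2(p+n)\}$. Other authors change the weight matrix, by prescribing it \citep{LNHB}, by removing spiked components \citep{AY}, or by using the estimated covariance \citep{PW}. A recent preprint \citep{Cost} shows that covariance adjustment can lose power while leaving the separation rate unchanged.

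Minimax theory provides benchmarks in several cases. For white noise, the detection boundaries in $\ell_q$ are classical \citep{IS}. For Euclidean separation, a rotation diagonalizes the covariance matrix, and the boundary is governed by its Frobenius norm \citep{LLM,BF}. The Euclidean norm, however, does not distinguish a dense shift from a shift in one coordinate. The $\ell_q$ distances with $q<2$ do; for $q=1$ the criterion is the average absolute effect size. For $1\le q<2$, \citet{CMS} solved the problem with a known diagonal covariance matrix, and \citet{VV} had treated the multinomial analogue for $q=1$. \citet{KG} obtained sharp results for sparse signals under known equicorrelation structures. We know of no minimax result for $q<2$ under a general covariance matrix, known or unknown.

Two questions therefore remain. Is the diagonal of the shape matrix the right target for standardization under strong dependence? And does anything fundamental happen at $p\asymp n^2$? We answer both for each fixed $q\in(0,2)$.

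First, for normal samples with known covariances, $p$ correlated variables have the same detection boundary, up to constants, as $p_q(R)$ independent ones. Here $p_q(R)$ is given by a convex program in the correlation matrix $R$. The solution of the program is a diagonal standardization that is rate optimal among all tests (Theorem~\ref{thm:oracle}). The inverse marginal variances can lose a factor of order $p^{(2-q)/4}$ in sample size (Proposition~\ref{prop:equal}).

Second, this standardization can be learned with no structural assumption on $R$, far beyond the range in which the sample correlation matrix is invertible. We give a test for elliptical samples that needs only $\log p\le cn$ and tightness of the radial variables. Its squared boundary is within a factor of order $\{1+p_q(R)/n^2\}^{(2-q)/4}$ of the known-covariance normal benchmark (Theorem~\ref{thm:test}).

Third, for comparable sample sizes the worst case of this factor is unavoidable, up to a logarithmic term, for all tests and already for normal data (Theorem~\ref{thm:lower}). The threshold $p\asymp n^2$ is thus a property of the testing problem.

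Several ideas are borrowed. Weights computed from squared correlations are used in heritability estimation \citep{Speed}, and a related quadratic program defines maximum diversity \citep{LM}. Dominating an $\ell_q$ norm by a weighted Euclidean norm is the change-of-density idea of \citet{Maurey}. Reading a Gaussian prior off the dual of a convex program follows \citet{JN}. Iterative downweighting is familiar from robust statistics \citep{DK}, where it is applied to observations. Our lower bound uses moment matching \citep{LNS,WY}.

Section~2 presents the method and the theorems, Section~3 gives examples, and Section~4 concludes. Proofs are in Appendix~A, and Appendix~B discusses the radial assumption.

\paragraph{Notation.}
We write $A\circ B$ for the entrywise product, $\norm{A}_F$ for the Frobenius norm, and $e_j$ for the $j$th coordinate vector. For a weight vector $w$, put $W=\diag(w)$. The standard normal density, distribution function and upper $\alpha$-quantile are $\phi$, $\Phi$ and $z_\alpha$. Positive constants $c,C$ may change from line to line and depend only on the quantities named in the statement being proved. We write $a\asymp b$ if $cb\le a\le Cb$.

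\section{Method}

We observe two independent samples, each i.i.d., of the form
\begin{equation}\label{eq:model}
X_{ki}=\theta_k+\xi_{ki}\Sigma_k^{1/2}u_{ki},\qquad i=1,\dots,n_k,\quad k=1,2.
\end{equation}
Here $p\ge4$, $\Sigma_k$ is positive definite, $u_{ki}$ is uniform on $\mathbb S^{p-1}$, and $\xi_{ki}>0$ is independent of $u_{ki}$. For normal samples we take $\xi_{ki}^2\sim\chi_p^2$, so that $\Sigma_k$ is the covariance matrix. The hypothesis is $H_0:\delta=0$, where $\delta=\theta_1-\theta_2$. Put
\[
n_0=\min(n_1,n_2),\qquad N=n_1+n_2,\qquad \Psi=\Sigma_1/n_1+\Sigma_2/n_2,
\]
and let $R$ be the correlation matrix of $\Psi$. Fix $q\in(0,2)$, and write $\gamma=q/2$ and $r=\gamma/(1-\gamma)$. The signal strength is
\[
S_q=\Big(\frac1p\sum_{j=1}^p|d_j|^q\Big)^{2/q},\qquad d_j=\delta_j/\Psi_{jj}^{1/2}.
\]
It does not depend on the units of the coordinates. Multiplying both sample sizes by a factor multiplies $S_q$ by that factor.

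Suppose first that the samples are normal and $\Sigma_1,\Sigma_2$ are known. Then
\[
Y=\diag(\Psi_{11},\dots,\Psi_{pp})^{-1/2}(\bar X_1-\bar X_2)\sim \mathcal N(d,R).
\]
The scale-invariant tests cited above are modelled on $\sum_jY_j^2$. A general diagonal standardization gives $\sum_jw_jY_j^2$. For a positive semidefinite $A$ and $w\ge0$, define
\[
F_A(w)=\norm{W^{1/2}AW^{1/2}}_F=\{w\T(A\circ A)w\}^{1/2}.
\]
The null variance of $\sum_jw_jY_j^2$ is $2F_R(w)^2$. By H\"older's inequality its mean increases by at least $pS_q$ whenever $w$ belongs to the convex set
\[
\W=\Big\{w\in(0,\infty)^p:\ \frac1p\sum_jw_j^{-r}\le1\Big\}.
\]
We therefore define
\begin{equation}\label{eq:program}
F_R^*=\min_{w\in\W}F_R(w),\qquad p_q(R)=\frac{p^2}{(F_R^*)^2},\qquad p_2(R)=\frac{p^2}{\tr(R^2)}.
\end{equation}
The minimum is attained, because $\W$ is closed and $F_R(w)\ge\norm w$. Let $w^*$ be a minimizer and put $\Omega=(W^*)^{1/2}R(W^*)^{1/2}$. For independent coordinates, $p_q(I)=p$.

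\begin{theorem}\label{thm:oracle}
Let the samples be normal with known, arbitrary $\Sigma_1,\Sigma_2$, and let $\alpha,\beta,\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] The size-$\alpha$ test that rejects for large $\sum_jw_j^*Y_j^2$ has power at least $1-\beta$ whenever $S_q\ge Cp_q(R)^{-1/2}$, where $C$ depends only on $\alpha,\beta$.
\item[(ii)] Every level-$\alpha$ test has power at most $\alpha+\varepsilon$ at some alternative with $S_q\ge cp_q(R)^{-1/2}$, where $c$ depends only on $\varepsilon$.
\item[(iii)] Fix $x>0$ and consider a sequence of problems with $\lambda_{\max}(\Omega)/\norm\Omega_F\to0$. Over the alternatives $S_q\ge xp_q(R)^{-1/2}$, the test in (i) has minimum power at least $\Phi(x/\sqrt2-z_\alpha)-o(1)$. Every level-$\alpha$ test has minimum power at most $\Phi(\kappa_qx/\sqrt2-z_\alpha)+o(1)$, where $\kappa_q=\{\int|z|^q\phi(z)\,dz\}^{-2/q}$.
\end{enumerate}
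\end{theorem}

Since $\kappa_1=\pi/2$, in the regime of (iii) the diagonal test has minimax efficiency at least $2/\pi$ for $q=1$, relative to all tests that use the full covariance matrices. The next result gives the cost of equal weights.

\begin{proposition}\label{prop:equal}
In the setting of Theorem~\ref{thm:oracle}, the size-$\alpha$ test that rejects for large $\sum_jY_j^2$ has power at most $\alpha+\varepsilon$ at some alternative with $|d_1|=\dots=|d_p|$ and $S_q\ge c(\varepsilon)p_2(R)^{-1/2}$. For every $R$,
\[
\tfrac14\,p_q(R)^{q/2}\le p_2(R)\le p_q(R)\le p.
\]
For every $p$ there is an $R$ with $p_q(R)\ge c(q)p$ and $p_2(R)\le4p^{q/2}$.
\end{proposition}

We now let $\Sigma_1$, $\Sigma_2$ and the radial laws be unknown. Put
\[
B=\lceil\log_2(2/\alpha)\rceil,\qquad T=\lceil\log_2\log p\rceil,\qquad m_t=\lfloor2^{-t}n_0/12\rfloor .
\]
Assume $n_0\ge\max(24\log p,3B)$, so that $m_t\ge1$ for $t\le T$. Split sample $k$ into three parts of size $\lfloor n_k/3\rfloor$.

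The first part fixes the units. Following \citet{FW}, let $\hat\sigma_{kj}$ be the median of the pairwise distances $|X_{kij}-X_{k\ell j}|$, $i<\ell$, in this part. Set
\[
\hat\psi_j=\hat\sigma_{1j}^2/n_1+\hat\sigma_{2j}^2/n_2,\qquad \hat a_{kj}=\hat\sigma_{kj}^2/(n_k\hat\psi_j).
\]

The second part determines the weights. Numbering its observations from one, form the vectors $V_i$, $i\le\lfloor n_0/6\rfloor$, with coordinates
\[
V_{ij}=\sum_{k=1}^2\hat a_{kj}^{1/2}\sgn(X_{k,2i-1,j}-X_{k,2i,j}),
\]
and apply Algorithm~\ref{alg:weights}. Each round estimates without bias how much a coordinate contributes to the variance at the current weights, and downweights the large contributors. No $p\times p$ matrix needs to be formed, and the cost is $O(n_0^2p)$ operations.

\begin{algorithm}[htbp]
\caption{Learning the diagonal weights}\label{alg:weights}
\begin{algorithmic}[1]
\STATE Set $w=(1,\dots,1)\T$.
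\FOR{$t=T,T-1,\dots,1$}
\STATE Let $\hat\Gamma'$ and $\hat\Gamma''$ be the averages of $V_iV_i\T$ over two new, disjoint batches of $m_t$ vectors.
\STATE Compute $\hat h_j=\sum_lw_l\hat\Gamma'_{jl}\hat\Gamma''_{jl}$ and $\hat H=(p^{-1}\sum_j|\hat h_j|^\gamma)^{1/\gamma}$.
\STATE For each $j$ with $\hat h_j\ne0$, replace $w_j$ by $\min\{w_j,\ 2^{t/r}(\hat H/|\hat h_j|)^{1-\gamma}\}$.
\ENDFOR
\STATE Return $\hat w=w$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:learn}
Let the $V_i$ be any i.i.d.\ centered vectors with $|V_{ij}|\le\sqrt2$ whose covariance matrix $\Gamma$ has unit diagonal, and let $n_0\ge24\log p$. Then $p^{-1}\sum_j\hat w_j^{-r}\le2$ and
\[
\E F_\Gamma(\hat w)\le C(q)\,(F_\Gamma^*)^{\gamma}\,(F_\Gamma^*+p/n_0)^{1-\gamma}.
\]
\end{proposition}

The third part is used for testing, by sign changes of block estimates as in \citet{CRS}. Divide it into $B$ blocks of size $\lfloor n_k/(3B)\rfloor$ in sample $k$. Let $\hat\delta_b$ be the coordinatewise median of block $b$ in sample 1 minus that in sample 2. For $s\in\{-1,1\}^B$, put
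\[
Q(s)=\sum_{a\ne b}s_as_b\,\hat\delta_a\T M\hat\delta_b,\qquad M=\diag(\hat w_1/\hat\psi_1,\dots,\hat w_p/\hat\psi_p).
\]
The proposed test rejects $H_0$ if $2^{-B}\#\{s:Q(s)\ge Q(1,\dots,1)\}\le\alpha$. It is invariant under common shifts and rescalings of the coordinates. Its power is studied under one condition on the radial variables.

\begin{assumption}\label{ass:radial}
For some $K\ge1$, $\Prb(K^{-1}\le\xi_{k1}/\sqrt p\le K)\ge9/10$ for $k=1,2$.
\end{assumption}

This involves no positive or negative moments. Appendix~B verifies it for every fixed normal scale mixture.

\begin{theorem}\label{thm:test}
Under \eqref{eq:model}, with $n_0\ge\max(24\log p,3B)$, the proposed test has level $\alpha$ for all $\Sigma_1,\Sigma_2$ and all radial laws. There are constants $c,C$, depending only on $q,\alpha,\beta,K$, such that, if Assumption~\ref{ass:radial} holds and $\log p\le cn_0$, its power is at least $1-\beta$ whenever
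\begin{equation}\label{eq:upper}
S_q\ge\frac{C}{p_q(R)^{1/2}}\Big\{1+\frac{p_q(R)}{n_0^2}\Big\}^{(2-q)/4}.
\end{equation}
\end{theorem}

One might hope to remove the last factor with non-diagonal weights, negative weights or nonquadratic statistics. The following theorem shows that at most a logarithm can be gained in the worst case.

\begin{theorem}\label{thm:lower}
For $\varepsilon\in(0,1)$ there are constants $c,C$, depending only on $q,\varepsilon$, with the following property. Let $p\ge CN^2$, and take any test that has level $\alpha$ for all normal samples with a common unknown covariance matrix. Then its power is at most $\alpha+\varepsilon$ at some normal alternative with $\Sigma_1=\Sigma_2$,
\[
p_q(R)\ge cp\qquad\text{and}\qquad S_q\ge\frac{c}{p^{1/2}}\,\frac{(p/N^2)^{(2-q)/4}}{\log^3(p/N^2)}.
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $q\in(0,2)$ and $\alpha+\beta<1$. Consider normal samples with arbitrary unknown covariances, where $n_1\asymp n_2\to\infty$ and $\log p=o(n_0)$. The following are equivalent.
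\begin{enumerate}
\item[(a)] There are a constant $C$ and level-$\alpha$ tests that, for all large $n_0$ and all $\Sigma_1,\Sigma_2$, have power at least $1-\beta$ whenever $S_q\ge Cp_q(R)^{-1/2}$.
\item[(b)] $p=O(n_0^2)$.
\end{enumerate}
\end{corollary}

\section{Examples}

\subsection{Homogeneous dependence}

Suppose that the row sums of $R\circ R$ are within a factor $A$ of each other. Lemma~\ref{lem:weights}(b), applied to equal weights, gives $F_R^*\ge\norm R_F/A$. Hence $p_q(R)\le A^2p_2(R)$. Compound symmetry has $A=1$, and every AR(1) matrix has $A\le2$. The marginal scales are therefore rate optimal in the two designs simulated by \citet{FW}. They fail when some variables are much more redundant than others.

\subsection{Modules of unequal size}

Let the variables form uncorrelated modules that contain proportions $\pi_1,\pi_2,\dots$ of them. Consider the limiting case of perfect correlation within modules, for which \eqref{eq:program} still makes sense. The optimal weights are constant on modules, and a Lagrange multiplier gives
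\[
w_b^*\propto\pi_b^{-(2-q)/(4-q)},\qquad p_q(R)=\Big(\sum_b\pi_b^{4/(4-q)}\Big)^{-(4-q)/q}.
\]
Thus $\log p_q(R)$ is the R\'enyi entropy of order $4/(4-q)$ of the module sizes. With one module of $1{,}000$ variables and $9{,}000$ singletons, $p_2(R)\approx99$ and $p_1(R)\approx1{,}460$. The corresponding boundaries for $S_1$ differ by a factor of about $3.8$.

\subsection{Unstandardized alternatives}

The proof of Theorem~\ref{thm:oracle} does not use the unit diagonal of $R$. Replacing $R$ by $\Psi$ gives the minimax boundary for $\norm\delta_q$ under any known covariance matrix. For $\Psi=\diag(\sigma_1^2,\dots,\sigma_p^2)$ it reduces to $\norm\sigma_{4q/(4-q)}$, the dense rate for independent heteroscedastic noise \citep{CMS}.

\section{Conclusion}

For dense alternatives measured in $\ell_q$, $q<2$, a diagonal weighting attains the known-covariance normal boundary under every correlation matrix. The right diagonal reflects the redundancy of each variable as well as its scale. Under the conditions of Theorem~\ref{thm:test}, it can be learned from heavy-tailed data at constant cost when $p=O(n^2)$. Beyond that range no test adapts to all covariance matrices.

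Some questions remain. For $p\gg n^2$ our bounds differ by the factor $\log^3(p/n^2)$. The proposed test splits the data, its constants are not optimized, and we have not studied it numerically. It is also built for one value of $q$, and we have not determined the cost of adapting to all $q$ at once.

\appendix

\section{Proofs of the main results}

\subsection{Auxiliary lemmas}

For $v\in[0,\infty)^p$ let $H(v)=(p^{-1}\sum_jv_j^\gamma)^{1/\gamma}$. This power mean is increasing and concave, and $S_q=H(d_1^2,\dots,d_p^2)$.

\begin{lemma}\label{lem:weights}
Let $A,A'$ be positive semidefinite with positive diagonals.
\begin{enumerate}
\item[(a)] For $v\ge0$ and $w\in\W$, $w\T v\ge pH(v)$. If $v>0$, equality holds exactly for $w_j=\{H(v)/v_j\}^{1-\gamma}$.
\item[(b)] For $w\ge0$ and $h=(A\circ A)w$, we have $pH(h)\le F_A(w)F_A^*$. If $w=w^*$ minimizes $F_A$ on $\W$, then $pH(h)=(F_A^*)^2$ and $h_j^\gamma/\sum_lh_l^\gamma=w_j^*h_j/(F_A^*)^2$.
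\item[(c)] For $w\ge0$, $\max\{F_A(w),F_{A'}(w)\}\le F_{A+A'}(w)\le F_A(w)+F_{A'}(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is H\"older's inequality $\sum v_j^\gamma\le(\sum w_jv_j)^\gamma(\sum w_j^{-r})^{1-\gamma}$, with its equality case. Since $A\circ A$ is positive semidefinite, (a) and the Cauchy--Schwarz inequality give $pH(h)\le h\T w^*\le F_A(w)F_A^*$. For $w=w^*$, the vector $2h$ is the gradient of $F_A^2$ at its minimizer over the convex set $\W$. Hence $w^*$ also minimizes the linear function $h\T w$ on $\W$, and the equality case of (a) proves the rest of (b). Part (c) follows from the triangle inequality and the monotonicity of the Frobenius norm on positive semidefinite matrices.
\end{proof}

We use two elementary facts about $\sqrt p\,u_1$, for $u$ uniform on $\mathbb S^{p-1}$. Its density is symmetric, nonincreasing on $(0,\infty)$ and bounded by $1/2$. Its variance is one, so Chebyshev's inequality and monotonicity give $\Prb(0<\sqrt p\,u_1\le y)\ge3y/16$ for $0<y\le2$.

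\begin{lemma}\label{lem:median}
Let $\xi_1,\dots,\xi_m>0$ be fixed, with at least half of them at most $K\sqrt p$. Let $u_1,\dots,u_m$ be independent and uniform on $\mathbb S^{p-1}$, $p\ge4$. For a unit vector $a$, let $Z(a)$ be the median of the $\xi_ia\T u_i$, and let $\bar Z(a)$ be $Z(a)$ clipped to $[-1,1]$. Then $\E\bar Z(a)=0$ and, with constants depending only on $K$,
\[
\Prb\{\bar Z(a)\ne Z(a)\}\le2e^{-cm},\qquad|\E\bar Z(a)\bar Z(a')|\le C|a\T a'|/m.
\]
\end{lemma}

\begin{proof}
Let $0<x\le1$. The probability $\Prb(\xi_ia\T u_i>x)$ is at most $1/2$ for all $i$, and at most $1/2-3x/(16K)$ for half of them. Hoeffding's inequality gives $\Prb\{|Z(a)|>x\}\le2e^{-cmx^2}$. This proves the first bound and shows that $\E\bar Z(a)^2\le C/m$. The mean is zero by symmetry.

By rotational invariance, $\E\bar Z(a)\bar Z(a')=k(a\T a')$ for an odd continuous function $k$. This function is positive definite on $\mathbb S^{p-1}$, and hence on $\mathbb S^3$. By \citet{Sch}, every continuous positive definite function on $\mathbb S^3$ has the form
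\[
k(\cos\vartheta)=\sum_{l\ge0}b_l\frac{\sin\{(l+1)\vartheta\}}{(l+1)\sin\vartheta},\qquad b_l\ge0,\quad\sum_lb_l=k(1).
\]
Only odd $l$ occur because $k$ is odd. For such $l$, $|\sin\{(l+1)\vartheta\}|\le\frac{l+1}2|\sin2\vartheta|$. Therefore $|k(\cos\vartheta)|\le k(1)|\cos\vartheta|$.
\end{proof}

\subsection{Known covariance matrices}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write $F=F_R^*=\norm\Omega_F$, so that $p_q(R)^{-1/2}=F/p$. Write $Y=d+Z$, and put $D=d\T W^*d$. Then $D\ge pS_q$ by Lemma~\ref{lem:weights}(a), and
\begin{equation}\label{eq:decomp}
Y\T W^*Y-\tr\Omega=(Z\T W^*Z-\tr\Omega)+2d\T W^*Z+D.
\end{equation}
The two random terms are centered. Their variances are $2F^2$ and at most $4\lambda_{\max}(\Omega)D\le4FD$. Chebyshev's inequality, under the null and under the alternative, proves (i).

For (ii), restrict the locations to $\theta_1=\Sigma_1\Psi^{-1}\delta/n_1$ and $\theta_2=-\Sigma_2\Psi^{-1}\delta/n_2$. In this submodel $Y$ is sufficient. For $\tau>0$ take the prior
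\[
d\sim\mathcal N(0,\ \tau RW^*R/F).
\]
Under the mixture, $R^{-1/2}Y\sim\mathcal N(0,I+A)$, where $A$ has the eigenvalues of $\tau\Omega/F$. Thus $\norm A_F=\tau$, and the Kullback--Leibler divergence from the null law is at most $\tau^2/4$. By Pinsker's inequality the average power of a level-$\alpha$ test is at most $\alpha+\tau/2$.

Let $h=(R\circ R)w^*$. The diagonal of $RW^*R$ is $h$, so $d_j=(\tau h_j/F)^{1/2}\zeta_j$ with correlated standard normal $\zeta_j$. By Lemma~\ref{lem:weights}(b),
\[
S_q=\frac{\tau F}{p}\,U,\qquad U=\Big(\sum_j\pi_j|\zeta_j|^q\Big)^{2/q},\qquad\pi_j=\frac{w_j^*h_j}{F^2},\qquad\sum_j\pi_j=1.
\]
Jensen's inequality gives $\E U^{-1/4}\le\E|\zeta_1|^{-1/2}<2$. Hence $\Prb\{U<(\varepsilon/4)^4\}\le\varepsilon/2$. Take $\tau=\varepsilon$, and assume $\alpha+\varepsilon<1$, since otherwise there is nothing to prove. If the power exceeded $\alpha+\varepsilon$ whenever $U\ge(\varepsilon/4)^4$, its average would exceed $\alpha+\varepsilon/2$. This contradiction proves (ii), with $c=\varepsilon^5/256$.

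In the setting of (iii), the first term of \eqref{eq:decomp} divided by $\sqrt2F$ is asymptotically standard normal, by Lyapunov's theorem. The second term is $o_p(D)$ uniformly over $D\ge xF$. This proves the first claim.

For the second claim, use the same prior with a fixed $\tau>\kappa_qx$. The eigenvalues $a_j$ of $A$ tend to zero uniformly, and $\sum a_j^2=\tau^2$. Under the null, the log-likelihood ratio is $\frac12\sum_j\{a_j\chi_{1j}^2/(1+a_j)-\log(1+a_j)\}$, which converges to $\mathcal N(-\tau^2/4,\tau^2/2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, the average power is at most $\Phi(\tau/\sqrt2-z_\alpha)+o(1)$. Since $|z|^q$ is even, its Hermite expansion bounds the covariance of $|\zeta_j|^q$ and $|\zeta_l|^q$ by $C\operatorname{corr}(\zeta_j,\zeta_l)^2$. Therefore
\[
\Var\Big(\sum_j\pi_j|\zeta_j|^q\Big)\le C\sum_{j,l}\frac{w_j^*w_l^*(RW^*R)_{jl}^2}{F^4}=C\frac{\tr(\Omega^4)}{F^4}\to0.
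\]
So $U\to1/\kappa_q$ in probability, and the prior probability of $S_q\ge xF/p$ tends to one. Let $\tau\downarrow\kappa_qx$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equal}]
Let $d_j=\pm\sqrt\eta$ with independent fair signs, where $\eta=c_0\norm R_F/p$. Then $S_q=c_0p_2(R)^{-1/2}$. For $Z\sim\mathcal N(0,R)$,
\[
\E\big|\norm{Z+d}^2-\norm Z^2\big|\le p\eta+2(p\eta)^{1/2}\le(c_0+2\sqrt{c_0})\norm R_F.
\]
By \citet{CW}, a quadratic polynomial $P$ in normal variables satisfies $\Prb\{|P|\le u(\E P^2)^{1/2}\}\le C\sqrt u$ with a universal $C$. Apply this to $\norm Z^2$ minus the critical value. For every $u>0$, the average power is then at most $\alpha+C\sqrt u+(c_0+2\sqrt{c_0})/u$. Choosing $u$ and then $c_0$ small proves the first claim.

Equal weights belong to $\W$, so $p_2(R)\le p_q(R)$. On $\W$, Jensen's inequality gives $F_R(w)\ge\norm w\ge\sqrt p$, so $p_q(R)\le p$. For $t>0$, the set $\mathcal J=\{j:w_j^*<1/t\}$ has at most $pt^{-r}$ elements. Hence
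\[
\norm R_F\le F_R(\ind_{\mathcal J})+F_R(\ind_{\mathcal J^c})\le pt^{-r}+tF_R^*.
\]
The choice $t=(p/F_R^*)^{1-\gamma}$ gives $p_2(R)\ge p_q(R)^\gamma/4$.

Finally, let $k=\lceil p^{1-\gamma/2}\rceil$ variables have mutual correlation $1/2$, and let all other correlations be zero. Then $p_2(R)\le4p^2/k^2\le4p^\gamma$. Give weight $(k/p)^{1/r}$ to these variables and weight one to the others. Then $2^{1/r}w\in\W$ and $F_R(w)^2\le p+p^2(k/p)^{2/\gamma}\le Cp$.
\end{proof}

\subsection{Learning the weights}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Round $t$ increases $w_j^{-r}$ by at most $2^{-t}(|\hat h_j|/\hat H)^\gamma$, and changes nothing if $\hat H=0$. It therefore increases $p^{-1}\sum_jw_j^{-r}$ by at most $2^{-t}$. This proves the first claim.

Fix a round and condition on the earlier ones. Let $w\in(0,1]^p$ be the current weights and $w^+$ the updated weights. Put
\[
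F=F_\Gamma(w),\qquad F^*=F_\Gamma^*,\qquad h=(\Gamma\circ\Gamma)w,\qquad\nu=F/m_t.
\]
We can write $\hat h_j=(a+\zeta')\T(a+\zeta'')$, where $a=W^{1/2}\Gamma e_j$ and $\norm a^2=h_j$. The vectors $\zeta'=W^{1/2}(\hat\Gamma'-\Gamma)e_j$ and $\zeta''=W^{1/2}(\hat\Gamma''-\Gamma)e_j$ are independent and centered. Because $V_{ij}^2\le2$, their common covariance matrix $\Xi$ satisfies $\Xi\preceq2W^{1/2}\Gamma W^{1/2}/m_t$. Hence $\E\hat h_j=h_j$ and
\[
\Var(\hat h_j)=2a\T\Xi a+\norm\Xi_F^2\le4\nu h_j+4\nu^2.
\]
This has two consequences. First, $\E|\hat h_j|\le h_j+2\nu$, so concavity of $H$ gives
\begin{equation}\label{eq:Hhat}
\E\hat H\le\{H(h)^\gamma+(2\nu)^\gamma\}^{1/\gamma}\le C\{H(h)+\nu\}.
\end{equation}
Second, by Chebyshev's inequality when $h_j\ge\nu$, and trivially otherwise,
\begin{equation}\label{eq:miss}
h_j\Prb(|\hat h_j|<h_j/2)\le\min(h_j,32\nu)\le h_j^\gamma(32\nu)^{1-\gamma}.
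\end{equation}

The matrix $\Gamma\circ\Gamma$ has nonnegative entries, and $w^+\le w\le1$. Therefore
\[
F_\Gamma(w^+)^2\le\sum_jh_jw_j^+\le2^{t/r}(2\hat H)^{1-\gamma}\sum_jh_j^\gamma+\sum_jh_j\ind\{|\hat h_j|<h_j/2\}.
\]
Take expectations, using \eqref{eq:Hhat}, \eqref{eq:miss} and Jensen's inequality. Then apply the bound $pH(h)\le FF^*$ of Lemma~\ref{lem:weights}(b). This gives
\[
\E F_\Gamma(w^+)^2\le C2^{t/r}pH(h)^\gamma\{H(h)+\nu\}^{1-\gamma}\le C2^{t/r}F\,(F^*)^\gamma(F^*+p/m_t)^{1-\gamma}.
\]
Let $G=(F^*)^\gamma(F^*+p/n_0)^{1-\gamma}$. Since $m_t\ge2^{-t}n_0/24$, the last expression is at most $C_1^tFG$ for some $C_1=C_1(q)\ge1$.

Let $f_t$ be the unconditional mean of $F_\Gamma(w)/G$ just before round $t$, and let $f_0=\E F_\Gamma(\hat w)/G$. Jensen's inequality gives $f_{t-1}\le(C_1^tf_t)^{1/2}$. Also $f_T\le p$ and $2^T\ge\log p$. Thus
\[
f_0\le C_1^{\sum_{t\ge1}t2^{-t}}\,p^{2^{-T}}\le eC_1^2.\qedhere
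\]
\end{proof}

\subsection{Level and power of the proposed test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Under $H_0$, the $\hat\delta_b$ are independent, symmetric about zero, and independent of $M$. Their joint law given $M$ is invariant under sign changes, so the test has level $\alpha$.

If all the products $\hat\delta_a\T M\hat\delta_b$, $a\ne b$, are positive, then $Q$ is maximized only at $s=\pm(1,\dots,1)$. The test then rejects, because $2^{1-B}\le\alpha$. We show that this event has probability at least $1-\beta$.

\emph{Scales.} Let $Z,Z'$ be independent copies of $\xi_{k1}e_1\T u_{k1}$. For every $j$, the variable $(X_{k1j}-X_{k2j})/\Sigma_{k,jj}^{1/2}$ has the law of $Z-Z'$. Assumption~\ref{ass:radial} gives
\[
\Prb(|Z-Z'|\le x)\le\tfrac1{10}+Kx,\qquad\Prb(|Z-Z'|>x)\le\tfrac15+2K^2/x^2.
\]
These bounds are below $1/4$ at $x=1/(7K)$ and $x=7K$, respectively. By the inequality of \citet{Hoe} for bounded $U$-statistics, with probability at least $1-4pe^{-cn_0}$,
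\[
(7K)^{-1}\le\hat\sigma_{kj}/\Sigma_{k,jj}^{1/2}\le7K\qquad\text{for all }k,j.
\]
Condition on a first part for which this holds. Then $\hat\psi_j\asymp\Psi_{jj}$ and $\hat a_{kj}\asymp a_{kj}:=\Sigma_{k,jj}/(n_k\Psi_{jj})$.

\emph{Weights.} Let $(\rho_{k,jl})$ be the correlation matrix of $\Sigma_k$. The difference $X_{k1}-X_{k2}$ is $\Sigma_k^{1/2}$ times a spherical vector that is almost surely nonzero. Its coordinate signs therefore have the law of the signs of $\mathcal N(0,\Sigma_k)$. So the $V_i$ satisfy the hypotheses of Proposition~\ref{prop:learn}. Moreover $\Gamma=\Gamma^{(1)}+\Gamma^{(2)}$ and $R=R^{(1)}+R^{(2)}$, with positive semidefinite summands
\[
\Gamma^{(k)}_{jl}=(\hat a_{kj}\hat a_{kl})^{1/2}\,\frac2\pi\arcsin\rho_{k,jl},\qquad R^{(k)}_{jl}=(a_{kj}a_{kl})^{1/2}\rho_{k,jl}.
\]
Since $|\Gamma^{(k)}_{jl}|\asymp|R^{(k)}_{jl}|$, Lemma~\ref{lem:weights}(c) gives $F_\Gamma(w)\asymp F_R(w)$ uniformly in $w\ge0$. Put $G=(F_R^*)^\gamma(F_R^*+p/n_0)^{1-\gamma}$. By Proposition~\ref{prop:learn}, Markov's inequality and Lemma~\ref{lem:weights}(a), with probability at least $1-\beta/3$,
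\begin{equation}\label{eq:good}
F_R(\hat w)\le CG,\qquad D:=\delta\T M\delta\ge cpS_q.
\end{equation}
Condition on such a second part.

\emph{Block medians.} With probability at least $1-2Be^{-cn_0}$, at least half of the radii in every block are at most $K\sqrt p$. Condition on such radii. Apply Lemma~\ref{lem:median} in each block, with $a=\Sigma_k^{1/2}e_j/\Sigma_{k,jj}^{1/2}$. Outside an event of probability at most $4Bpe^{-cn_0}$, we have $\hat\delta_b=\delta+\epsilon_b$ for all $b$. Here the $\epsilon_b$, built from the clipped medians, are independent and centered, and their covariance matrices $\Xi_b$ satisfy
\[
|\Xi_{b,jl}|\le C(|\Sigma_{1,jl}|/n_1+|\Sigma_{2,jl}|/n_2).
\]
By Lemma~\ref{lem:weights}(c) and \eqref{eq:good},
\[
\norm{M^{1/2}\Xi_bM^{1/2}}_F\le C\{F_{R^{(1)}}(\hat w)+F_{R^{(2)}}(\hat w)\}\le CG.
\]
For $a\ne b$, the product $(\delta+\epsilon_a)\T M(\delta+\epsilon_b)$ thus has mean $D$ and variance at most $C(GD+G^2)$. Now
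\[
G/p=p_q(R)^{-1/2}\{1+p_q(R)^{1/2}/n_0\}^{1-\gamma},
\]
so a large constant in \eqref{eq:upper} makes $D/G$ as large as we wish. By Chebyshev's inequality, all the products are then positive with probability at least $1-\beta/3$. The exponential error terms sum to at most $\beta/3$ when $\log p/n_0$ is small enough.
\end{proof}

\subsection{The cost of unknown dependence}

We hide a small set of correlated variables among many independent ones. A dense shift of the independent variables is then disguised as an ordinary fluctuation of the hidden factors.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Sigma_1=\Sigma_2=\Sigma$ and $n_1\theta_1+n_2\theta_2=0$. After an orthogonal transformation of its rows, the $N\times p$ data matrix has independent normal rows with covariance $\Sigma$. The first row has mean $\mu=(n_1n_2/N)^{1/2}\delta$, the others have mean zero, and $d_j=\mu_j/\Sigma_{jj}^{1/2}$.

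Let $\varepsilon_0\le1/16$ be a small constant depending on $\varepsilon$, and assume that $L=\sqrt p/N$ is large. Put
\[
\omega=L^{-\gamma}\le\tfrac12,\quad\ell=\lceil2\log L\rceil\ge2,\quad J=\lceil N^2/\varepsilon_0\rceil,\quad b=\frac{\varepsilon_0}{\sqrt J},\quad\eta=\frac{\omega b}{1000\,\ell^3}.
\]

\emph{Step 1: nodes.} Let $x_0,\dots,x_\ell$ be the extremal points of the Chebyshev polynomial $T_\ell$, mapped affinely onto $[1/(2\ell^2),1/2]$. Lagrange interpolation at zero gives coefficients $c_i$ with
\begin{equation}\label{eq:match}
\sum_ic_i=1,\qquad\sum_ic_ix_i^k=0\quad(1\le k\le\ell).
\end{equation}
The $c_i$ alternate in sign, because zero lies outside the interval. Interpolating the rescaled $T_\ell$ itself gives
\[
\bar c:=\sum_i|c_i|=T_\ell\Big(\frac{\ell^2+1}{\ell^2-1}\Big)\le\Big(\frac{\ell+1}{\ell-1}\Big)^\ell\le9.
\]

\emph{Step 2: the prior on $\Sigma$.} This prior is the same under both hypotheses. Independently over $j$, let $a_j=0$ with probability $1-\omega$, and $a_j=x_i$ with probability $\omega|c_i|/\bar c$. Let $v_j\sim\mathcal N(0,I_J/J)$ independently, and set
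\[
\Sigma_{jl}=(1-a_j)\ind\{j=l\}+(a_ja_l)^{1/2}v_j\T v_l.
\]
This matrix is positive definite.

\emph{Step 3: the prior on $\mu$.} Under the null, $\mu=0$. Under the alternative, the pairs $(a_j,\mu_j)$ are i.i.d.\ and independent of the $v_j$. If $a_j=0$, then $\mu_j=\pm\sqrt\eta$ with a fair sign. If $a_j=x_i$, then $\mu_j/(x_ib)^{1/2}$ has density $\phi\,(1+k_ig_i)$, defined as follows. With $\zeta$ standard normal, let
\begin{gather*}
k_i=-(1-\omega)\bar c\,\sgn(c_i)/\omega,\qquad s_i^2=\eta/(x_ib),\qquad g_i^0(y)=e^{-s_i^2/2}\cosh(s_iy)-1,\\
g_i(y)=g_i^0(y)\ind\{y^2\le8\ell\}-\E[g_i^0(\zeta)\ind\{\zeta^2\le8\ell\}].
\end{gather*}
We have $s_i^2\le\omega/(500\ell)$ and $|g_i^0(y)|\le s_i^2(1+y^2)e^{s_i|y|}$. Hence $|g_i|\le18e\,\omega/500$. Since $|k_i|\le9/\omega$, it follows that $|k_ig_i|<1$, so $\phi\,(1+k_ig_i)$ is a probability density.

The remainder $\varrho_i=g_i^0-g_i$ is even and has mean zero. By the Cauchy--Schwarz inequality,
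\[
\{\E\varrho_i(\zeta)^2\}^{1/2}\le\{\E g_i^0(\zeta)^4\}^{1/4}\,\Prb(\zeta^2>8\ell)^{1/4}\le Cs_i^2e^{-\ell}.
\]
For complex $y$, put $\tilde\varrho_i(y)=\E\{\varrho_i(\zeta)e^{\zeta y-y^2/2}\}$. This equals $\sum_{k\ge2}\varrho_{ik}y^k/\sqrt{k!}$, where the $\varrho_{ik}$ are the orthonormal Hermite coefficients of $\varrho_i$. Therefore
\begin{equation}\label{eq:rem}
|\tilde\varrho_i(y)|\le Cs_i^2e^{-\ell}|y|^2e^{|y|^2/2}.
\end{equation}
Also $\E\{g_i^0(\zeta)e^{\zeta y-y^2/2}\}=\cosh(s_iy)-1$. So, for complex $z$,
\begin{equation}\label{eq:mgf}
\E\big(e^{\mu_jz-x_ibz^2/2}\mid a_j=x_i\big)=1+k_i\big\{\cosh(\sqrt\eta z)-1-\tilde\varrho_i(\sqrt{x_ib}\,z)\big\}.
\end{equation}

\emph{Step 4: conditioning on the factors.} Column $j$ of the data matrix can be represented as
\[
\mu_je_1+(1-a_j)^{1/2}\epsilon_j+a_j^{1/2}Gv_j,
\]
where the $\epsilon_j\in\mathbb R^N$ and the $N\times J$ matrix $G$ have independent standard normal entries. Put $\Delta=GG\T/J-I_N$. Given $G$, and after integrating out the priors, the columns are i.i.d. Their laws under the null and the alternative are the mixtures
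\[
P_\Delta=\E_a\,\mathcal N(0,I_N+a_j\Delta),\qquad Q_\Delta=\E_{a,\mu}\,\mathcal N(\mu_je_1,I_N+a_j\Delta).
\]

Let $\Delta^+=\Delta+be_1e_1\T$. In the Wishart matrix $GG\T$, the $(1,1)$ entry is a function of the other entries plus an independent $\chi^2_{J-N+1}$ variable. The density of that variable is unimodal and bounded by $C/\sqrt J$. Shifting it by $Jb$ shows that the laws of $\Delta$ and $\Delta^+$ are within total variation distance $C\varepsilon_0$. Moreover $\E\norm\Delta_F^2=N(N+1)/J\le2\varepsilon_0$. The total variation distance between the two mixture laws of the data is therefore at most
\begin{equation}\label{eq:tv}
C\varepsilon_0+\sup_{\norm\Delta_F\le1/16}\mathrm{TV}\big(Q_\Delta^{\otimes p},P_{\Delta^+}^{\otimes p}\big),
\end{equation}
with a universal $C$.

\emph{Step 5: comparing one column.} Fix $\norm\Delta_F\le1/16$, so that $\norm{\Delta^+}_F\le1/8$. Let $f$ be the density of $Q_\Delta-P_{\Delta^+}$ with respect to $\mathcal N(0,I_N)$. It is square integrable, because both laws are bounded by twice a finite mixture of normal laws with covariance matrices less than $2I_N$. Since $P_{\Delta^+}\ge\frac12\mathcal N(0,I_N)$, we have $\chi^2(Q_\Delta,P_{\Delta^+})\le2\norm f_2^2$.

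For $z\in\mathbb C^N$, consider the Segal--Bargmann transform
\[
\tilde f(z)=\int e^{z\T y-z\T z/2}\,(Q_\Delta-P_{\Delta^+})(dy).
\]
It maps the orthonormal Hermite polynomials to the monomials $\prod_iz_i^{k_i}/\sqrt{k_i!}$. These are orthonormal when the $z_i$ are independent standard complex normal variables, with $\E|z_i|^2=1$. For such $z$, therefore, $\norm f_2^2=\E|\tilde f(z)|^2$.

Put $u=z\T\Delta^+z/2$. The transform of $\mathcal N(0,I_N+a\Delta^+)$ is $e^{au}$. That of $\mathcal N(\mu_je_1,I_N+a\Delta)$ is $e^{au}e^{\mu_jz_1-abz_1^2/2}$. Using \eqref{eq:mgf} and $\Prb(a_j=x_i)k_i=-(1-\omega)c_i$, we obtain
\[
\frac{\tilde f(z)}{1-\omega}=\{\cosh(\sqrt\eta z_1)-1\}\Big(1-\sum_ic_ie^{x_iu}\Big)+\sum_ic_ie^{x_iu}\tilde\varrho_i(\sqrt{x_ib}\,z_1).
\]
By \eqref{eq:match} and $x_i\le1/2$,
\[
\Big|1-\sum_ic_ie^{x_iu}\Big|\le9\sum_{k>\ell}\frac{(|u|/2)^k}{k!}\le9\cdot2^{-\ell}e^{|u|}.
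\]
Combine this with $|\cosh(\sqrt\eta z_1)-1|\le\eta|z_1|^2e^{|z_1|}$ and with \eqref{eq:rem}, where $s_i^2x_ib=\eta$ and $x_ib\le1/32$. The result is
\[
|\tilde f(z)|\le C\eta\,2^{-\ell}\exp(|u|+|z_1|^2/8).
\]
Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\Delta^+$. The real and imaginary parts of $u$ both have moment generating function $t\mapsto\prod_k(1-t^2\lambda_k^2/4)^{-1/2}$. Since $\sum\lambda_k^2\le1/64$,
\[
\E e^{4|u|}\le2\prod_k(1-16\lambda_k^2)^{-1/2}\le3.
\]
Also $\E e^{|z_1|^2/2}=2$. The Cauchy--Schwarz inequality now gives $\chi^2(Q_\Delta,P_{\Delta^+})\le C\eta^24^{-\ell}$.

Because $p\eta^2\le pb^2\le L^2$, the $\chi^2$ divergence between the $p$-fold products is at most $\exp(CL^24^{-\ell})-1$. This tends to zero as $L\to\infty$. Choosing $\varepsilon_0$ small and then $L$ large makes \eqref{eq:tv} at most $\varepsilon/2$. The average power under the alternative prior is then at most $\alpha+\varepsilon/2$.

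\emph{Step 6: effective dimension and signal.} Let $w_j=1$ if $a_j=0$, and $w_j=L^{-(1-\gamma)}$ otherwise. For $j\ne l$ we have $R_{jl}^2\le(v_j\T v_l)^2\ind\{a_ja_l\ne0\}$ and $\E(v_j\T v_l)^2=1/J$. Hence
\[
\E\Big(\frac1p\sum_jw_j^{-r}\Big)\le1+\omega L^\gamma=2,\qquad\E F_R(w)^2\le p+\frac{p^2\omega^2}{L^{2(1-\gamma)}J}\le2p.
\]
By Markov's inequality and a rescaling of $w$, with probability at least $1-\varepsilon/4$ we have $F_R^*\le C\sqrt p$, that is, $p_q(R)\ge cp$. With probability at least $1-2\omega\ge1-\varepsilon/4$, at least half of the $a_j$ vanish. Those coordinates have $d_j^2=\eta$, so
\[
S_q\ge2^{-1/\gamma}\eta\ge\frac{cL^{-\gamma}}{N\log^3L}=\frac{cL^{1-\gamma}}{\sqrt p\,\log^3L}.
\]
Both properties hold together with prior probability at least $1-\varepsilon/2$. As in the proof of Theorem~\ref{thm:oracle}(ii), the power is at most $\alpha+\varepsilon$ at some parameter that has both.
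\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Normal samples satisfy Assumption~\ref{ass:radial} with $K=6$, and $p_q(R)\le p$. So Theorem~\ref{thm:test} shows that (b) implies (a). If $p/n_0^2\to\infty$ along a subsequence, apply Theorem~\ref{thm:lower} with $\varepsilon<1-\alpha-\beta$. It gives alternatives with $S_qp_q(R)^{1/2}\to\infty$ and power below $1-\beta$, so (a) fails.
\end{proof}

\section{Comments on the radial assumption}

For normal samples, $\E(\xi^2/p)=1$ and $\E(p/\xi^2)=p/(p-2)\le2$. Markov's inequality shows that Assumption~\ref{ass:radial} holds with $K=6$. For a normal scale mixture, $\xi^2=s\chi_p^2$ with an independent $s>0$. Then $\xi/\sqrt p$ is tight in $(0,\infty)$ uniformly in $p\ge4$, so the assumption holds with $K$ depending only on the law of $s$. This includes contaminated normal laws and multivariate $t$ laws with any positive degrees of freedom.

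The normal benchmark is also a lower bound for these models when $\E s^{-1}\le A<\infty$ in both samples, as is the case for every $t$ law. To see this, reveal the mixing variables $s_{ki}$. The means weighted by $s_{ki}^{-1}$ are then sufficient and normal, with covariance matrices $\Sigma_k/\sum_is_{ki}^{-1}$. With probability at least $1-\varepsilon/2$, both sums satisfy $\sum_is_{ki}^{-1}\le4An_k/\varepsilon$. On that event, the weighted means can be produced by adding independent noise to the means of normal samples with covariances $\varepsilon\Sigma_k/(4A)$. Adding noise does not increase total variation distance. The prior in the proof of Theorem~\ref{thm:oracle}(ii) therefore gives the same conclusion, with $c$ depending on $\varepsilon$ and $A$. When $p_q(R)=O(n_0^2)$ and $\log p\le cn_0$, the proposed test is thus rate optimal in each such model, even among tests that know the scatter matrices and the radial laws.

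\end{document}
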